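\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Optimal and Nearly Optimal Memory Allocation\\ at Small Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A file of $F$ symbols is encoded into $T$ symbols, which are placed on $n$
storage nodes. A receiver reads $r$ random nodes and fails if they hold fewer
than $F$ symbols. Sardari, Restrepo, Fekri and Soljanin approximated the least
failure probability by the value of another optimization problem, with an
additive error of order $r^2/n$. For all $F$, $T$ and $r\le n/3$, we show that
it lies between $Q-O(Q^{3/2})$ and $Q$, where $Q$ is explicit and the implied
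constant is absolute. The relative error therefore vanishes with the failure
probability. For $r\le n/2$ and $T\ge\frac nr(\sqrt F+9)^2$, we remove the error
altogether: spreading the symbols as evenly as possible is optimal among all
allocations, in both the original and the approximate problem. The constant $9$
cannot be replaced by an arbitrarily small one.
\end{abstract}

\section{Introduction}

With a Maximum Distance Separable (MDS) code, any $F$ out of $T$ encoded symbols
determine a file of size $F$. The reliability of a storage network then depends
only on how many symbols each node receives. Naor and Roth~\cite{NR} studied
such allocations when every receiver must succeed. In the model of Leong,
Dimakis and Ho~\cite{LDH}, a receiver reads a random $r$-subset of the $n$
nodes, and the aim is to make failure as unlikely as the budget $T$ allows.

Sardari, Restrepo, Fekri and Soljanin~\cite{SRFS} considered this model with
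indivisible symbols. Their main theorem compares it with the problem in which
the nodes are drawn with replacement, at the price of an additive error
$2(r-1)^2/n$. The sampling bound of Diaconis and Freedman~\cite{DF} gives a
comparison with error $O(Fr/n)$. Such estimates leave two difficulties. They do
not determine the optimum once it is smaller than the error term, which is the
situation in a reliable system. Also, the approximate problem is itself
non-convex, and it is solved in~\cite{SRFS} only among symmetric allocations,
whose non-empty nodes all have the same load.

Later progress has mostly concerned real-valued loads. Alon et al.~\cite{AFHRRS}
identified that version with a fractional form of the Erd\H{o}s matching
conjecture. Chi, Sun and Wang~\cite{CSW} recently solved it for sampling with
replacement, proving a conjecture of {\L}uczak, Mieczkowska and
\v{S}ileikis~\cite{LMS}: for $\xi=T/(nF)\le1/r$, the best success probability is
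$\max\{1-(1-\xi)^r,(r\xi)^r\}$. The two terms correspond to storing $F$ or $F/r$
on each non-empty node. Fan and Chen~\cite{FC} and Wen and Lv~\cite{WL} proved
the Manickam--Mikl\'os--Singhi conjecture, and \cite[Theorem~1.7]{WL} gives the
exact real-valued optimum for $n\ge4r$ and $(n-1)F/r\le T<nF/r$.

These results carry over to indivisible symbols when replication is optimal or
when $r$ divides $F$. Otherwise the real-valued problem can be a poor guide. Its
optimum is zero for every $T\ge nF/r$, whereas a network with indivisible
symbols may still fail with constant probability at $T=nF/r$. We know of no
earlier determination of the integer optimum above this budget for general $F$
and $r$.

In this paper we treat every file size, and $r$ up to a constant fraction of
$n$, in the regime of small failure probability. Section~\ref{sec:problem}
states the problem and the results. In Section~\ref{sec:proof} we prove that,
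for $r\le n/3$, spreading the budget evenly over a suitable number of nodes is
optimal up to a factor that tends to one as the failure probability tends to
zero. In Section~\ref{sec:even} we find the exact optimum for $r\le n/2$ and
$T\ge\frac nr(\sqrt F+9)^2$, and we transfer both results to the approximate
problem. Section~\ref{sec:conclusion} gives examples that explain the
hypotheses.

\section{File Allocation Problem}
\label{sec:problem}

\subsection{Problem Statement}

An allocation is a vector $x=(x_1,\ldots,x_n)$ of non-negative integers with sum
$T$. For a set $A$ of nodes, put $x(A)=\sum_{i\in A}x_i$. Let $\Psi(x)$ be the
number of $r$-subsets with $x(A)<F$, and define
\[
P(x)=\Psi(x)\Big/\binom nr,\qquad P^*=\min_xP(x).
\]
We use the following notation.
\begin{itemize}
\item[-] $F=qr+s$, with integers $q\ge0$ and $1\le s\le r$. Thus
$q+1=\lceil F/r\rceil$.
\item[-] $c=T/n$ is the mean load, and $\varepsilon=rc-F$ is the mean surplus of
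a receiver.
\item[-] $z_+=\max\{z,0\}$, $\I$ denotes an indicator, and $\E[X;G]$ means
$\E[X\,\I(G)]$.
\end{itemize}

An allocation is \emph{even} if any two loads differ by at most one. Let
$B(k,T)$ be the failure probability of the even allocation in a network of
$k\ge r$ nodes. It equals $1$ for $T\le qk$ and $0$ for $T\ge(q+1)k$. In between,
\[
B(k,T)=\binom kr^{-1}\sum_{j=0}^{s-1}\binom{T-qk}{j}\binom{(q+1)k-T}{r-j}.
\]
It is non-increasing in $T$. We abbreviate
\[
B=B(n,T),\qquad \beta=\frac nr\bigl(B(n,T)-B(n,T+1)\bigr).
\]

For a probability vector $\alpha$ on $\{0,\ldots,F\}$ with mean $c$, let
$\varphi(\alpha)$ be the probability that $r$ independent samples from $\alpha$
have sum less than $F$. With $\alpha$ ranging over the load distributions of
allocations, Theorem~1 of~\cite{SRFS} is
\begin{equation}
\label{eq:old}
\inf_\alpha\varphi(\alpha)-\frac{2(r-1)^2}{n}\le\frac{r!}{n^r}\min_x\Psi(x)
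\le\inf_\alpha\varphi(\alpha).
\end{equation}

\subsection{Main Results}

Spread the budget evenly over $k$ nodes, and count a receiver as failing
whenever it reads one of the other nodes. The best choice of $k$ gives
\begin{equation}
\label{eq:Q}
Q=\min_{r\le k\le n}\Bigl\{1-\binom kr\binom nr^{-1}\bigl(1-B(k,T)\bigr)\Bigr\}.
\end{equation}
Our first theorem puts this explicit quantity in the place of the infimum
in~\eqref{eq:old}.

\begin{theorem}
\label{thm:main}
For all $F$, $T$ and $n\ge3r$,
\[
Q-4\cdot10^7\,Q^{3/2}\le P^*\le Q.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. The error term has no separate
dependence on $n$, $r$, $F$ or $T$. Hence $P^*/Q\to1$ uniformly as $Q\to0$, and
the proof shows that the same holds as $P^*\to0$. In contrast, the lower bound
in~\eqref{eq:old} is void when $\inf\varphi\le2(r-1)^2/n$. On the other hand,
our lower bound is useful only when $Q$ is below an absolute constant, so it
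does not replace~\eqref{eq:old} for unreliable networks. We have not optimized
the constants.

The second theorem gives conditions under which there is no error at all.

\begin{theorem}
\label{thm:exact}
Let $n\ge2r$ and $B\le10^{-16}$. Then $P^*=B$ if either
\begin{itemize}
\item[(a)] $\varepsilon\ge0$ and $c\beta\le10^{-6}$, or
\item[(b)] $B\le r/(2n)$.
\end{itemize}
\end{theorem}

Since $B$ decays quickly with the budget, the small constants cost little in
terms of $T$.

\begin{corollary}
\label{cor:budget}
Let $n\ge2r$, and suppose that
\begin{equation}
\label{eq:budget}
rc\ge(\sqrt F+9)^2\qquad\text{or}\qquad
rc\ge F+\sqrt{r\bigl(19+\ln\lceil F/r\rceil\bigr)}.
\end{equation}
Then the even allocation is optimal, that is, $\min_x\Psi(x)=\binom nrB(n,T)$.
\end{corollary}

These two statements are proved in Section~\ref{sec:even}. There we also show
that, under~\eqref{eq:budget}, the even allocation minimizes $\varphi$. The two
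problems in~\eqref{eq:old} then have a common minimizer for all $r\le n/2$.

\section{Discussion and Proof of the Main Result}
\label{sec:proof}

Because the loads are integers, the sum seen by a receiver can be compared with
the sum for the even allocation plus a noise term of conditional mean zero. A
telescoping argument shows that this noise can reduce the failure probability
only if some failures miss the file size by a wide margin. We first show that
rare failures cannot have a large mean margin unless some node is far below the
average.

The idea of relating a tail probability to the conditional mean deficit appears,
for independent summands, in Ling's proof of Samuels' conjecture~\cite{Ling};
see also~\cite{HN,WL}. Our proof for sampling without replacement uses
single-element exchanges, a standard device that is also central
to~\cite{FC,WL}.

\begin{lemma}
\label{lem:deficit}
Let the nodes carry real weights $y_i$ and be divided into groups $V_\ell$ of
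sizes $n_\ell$. Suppose that no weight is more than $D$ below the mean of its
group. Form $A$ by choosing, independently in each group, a uniform subset of a
fixed size $r_\ell\le2n_\ell/3$. For a real number $b$, put
\[
Z=y(A)-\E\,y(A),\qquad Y=-b-Z,\qquad a=\Prob(Y>0).
\]
If $a\le10^{-4}$, then $\E Y_+\le10^4a\,(D+b_+)$.
\end{lemma}

\begin{proof}
We may assume that $a>0$ and discard the groups with $r_\ell=0$. Put
$R=\E Y_+/a$, and suppose for a contradiction that $R>10^4(D+b_+)$.

Let $A^{ij}$ be $A$ with $i$ replaced by $j$. For any weights $h_i$ and any
function $f$,
\begin{equation}
\label{eq:cov}
\Cov\bigl(h(A),f(A)\bigr)=\sum_\ell\frac1{n_\ell}\sum_{\{i,j\}\subseteq V_\ell}
(h_i-h_j)\,\E\bigl[f(A)-f(A^{ij});\,i\in A,\ j\notin A\bigr],
\end{equation}
and each term has the same value for both orders of $i$ and $j$. To see this,
write
\[
h(A)-\E h(A)=\sum_\ell\frac1{n_\ell}\sum_{i\in V_\ell\cap A}\
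\sum_{j\in V_\ell\setminus A}(h_i-h_j),
\]
multiply by $f(A)$, take expectations, and combine the terms $(i,j)$ and $(j,i)$.

Put $d_{ij}=|y_i-y_j|$ and $\chi(d)=d\min\{d,R\}$, and define
\[
S=\sum_\ell\frac{r_\ell}{n_\ell^2}\sum_{\{i,j\}\subseteq V_\ell}\chi(d_{ij}).
\]
We obtain incompatible lower and upper bounds on $S$.

\emph{Lower bound.} Take $f=\min\{Y_+,R\}$. We have $Yf\ge RY-R^2/4$ when $Y>0$.
Also $0\le\E f\le aR$ and $-b=\E Y\le aR$. Therefore
\[
\Cov(Y,f)=\E[(Y+b)f]\ge\tfrac34aR^2-a^2R^2\ge\tfrac12aR^2.
\]
For $i\in V_\ell$, let $h_i=n_\ell^{-1}\sum_{u\in V_\ell}\chi((y_u-y_i)_+)$, so
that $\E h(A)=S$. Order each pair so that $y_i\le y_j$. Replacing $i$ by $j$
lowers $Y$ by $d_{ij}$, and so lowers $f$ by at most $\min\{d_{ij},R\}\I(Y>0)$.
By~\eqref{eq:cov} with the weights $-y_i$,
\[
\Cov(Y,f)\le\E[h(A);Y>0]=aS+\Cov\bigl(h(A),\I(Y>0)\bigr).
\]
Since $\chi'(d)\le2d$ for $d\ne R$, each such pair satisfies
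\[
h_i-h_j\le\frac{2d_{ij}}{n_\ell}\sum_{u\in V_\ell}
\Bigl(y_u-\min_{V_\ell}y\Bigr)\le2Dd_{ij}.
\]
For the function $\I(Y>0)$, the expectations in~\eqref{eq:cov} are non-negative
in this order. A termwise comparison gives
\[
\Cov\bigl(h(A),\I(Y>0)\bigr)\le2D\Cov\bigl(Y,\I(Y>0)\bigr)=2Da(R+b)
\le\tfrac14aR^2.
\]
It follows that $S\ge R^2/4$.

\emph{Upper bound.} Since $\E Z=0$ and $-Z=Y+b$,
\[
\E|Z|=2\E(-Z)_+\le2(aR+b_+)\le4\cdot10^{-4}R.
\]
Call a node $u$ \emph{good} if $\Prob(|Z|>R\mid u\in A)\le1/6$. The average of
these conditional probabilities over a group is $\Prob(|Z|>R)\le4\cdot10^{-4}$,
so at least half of each group is good. If $u\in V_\ell$ is good and
$j\in V_\ell\setminus\{u\}$, then
\[
\Prob(u\in A,\ j\notin A,\ |Z|\le R)\ge
\frac{r_\ell}{n_\ell}\Bigl(\frac13-\frac16\Bigr)=\frac{r_\ell}{6n_\ell}.
\]
Now use~\eqref{eq:cov} with the weights $y_i$ and with
$f=\max\{-2R,\min\{Z,2R\}\}$. The product $(y_i-y_j)(f(A)-f(A^{ij}))$ is
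non-negative, and it is at least $\chi(d_{ij})$ when $|Z|\le R$. Averaging the
two orders of each pair, we get
\[
2R\,\E|Z|\ge\E[Zf]\ge\sum_\ell\frac{r_\ell}{12n_\ell^2}
\sum_{\text{good }u\in V_\ell}\ \sum_{j\in V_\ell}\chi(d_{uj}).
\]
The function $\chi$ is increasing and $\chi(2d)\le4\chi(d)$, so
$\chi(d_{ij})\le4\chi(d_{ui})+4\chi(d_{uj})$. Hence
$\sum_j\chi(d_{uj})\ge(4n_\ell)^{-1}\sum_{\{i,j\}}\chi(d_{ij})$ for every
$u\in V_\ell$, and the right side above is at least $S/96$. Thus
$S\le192R\,\E|Z|<R^2/10$, a contradiction.
\end{proof}

In Lemmas~\ref{lem:hyp}--\ref{lem:compare} we assume that
\begin{equation}
\label{eq:standing}
n\ge2r,\qquad\varepsilon\ge0,\qquad B>0.
\end{equation}
Then $T=qn+t$ with $0<t<n$. Let $J$ be the number of nodes that a uniform
$r$-subset $A$ takes from a fixed set of $t$ nodes. Put
\[
\pi_j=\Prob(J=j),\quad\lambda=\E J=\frac{rt}n=s+\varepsilon,\quad
\nu=r-\lambda,\quad m=\lfloor\lambda\rfloor,\quad\Pi=\Prob(J\le m).
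\]
We have $1\le s\le m<\min\{r,t\}$ and $\lambda\le t/2$. Moreover,
\begin{equation}
\label{eq:basic}
B=\Prob(J<s),\qquad\beta=\pi_{s-1}\frac{r-s+1}{\nu},\qquad
\frac{\pi_{j+1}}{\pi_j}=\frac{(t-j)(r-j)}{(j+1)(n-t-r+j+1)}.
\end{equation}
The formula for $\beta$ holds because an extra symbol on a node of load $q$ helps
exactly when $J=s-1$ and that node is read. Let $j_0=\max\{0,r-n+t\}$ be the
least value of $J$. Since $B>0$, we have $j_0\le s-1$, and so
$n-t\ge r-s+1\ge2$.

We use two classical facts. The hypergeometric variable $J$ has the law of a sum
of $r$ independent Bernoulli variables, whose parameters may differ~\cite{VM}.
Any such sum with mean $\lambda$ is at most $\lceil\lambda\rceil$ with
probability at least $1/2$~\cite{JS}.

\begin{lemma}
\label{lem:hyp}
Under~\eqref{eq:standing},
\[
\frac{\nu}{r-m}\le6\Pi,\qquad\sqrt B\le12\Pi,\qquad
(\varepsilon+1)\beta\le16\sqrt B.
\]
\end{lemma}

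\begin{proof}
We have $m+1>\lambda$ and $\lambda(n-t-r+\lambda)=(t-\lambda)\nu\ge t\nu/2$. So
\eqref{eq:basic} gives $\pi_{m+1}/\pi_m\le2(r-m)/\nu$. Therefore
$\frac12\le\Pi+\pi_{m+1}\le3\Pi(r-m)/\nu$, which is the first claim.

The variable $L=r-J$ is hypergeometric with mean $\nu$, and its falling factorial
moments satisfy $\E(L)_i\le\nu^i$. If $J<s$, then $L\ge2$. Thus
$\sqrt B\le\min\{1,\nu\}\le2\nu/\lceil\nu\rceil$. As $\lceil\nu\rceil=r-m$, the
second claim follows.

For the third, put $v=\lambda\nu/r$. Then $v\ge\operatorname{Var}J$ and
$v\ge\frac12\min\{\lambda,\nu\}$. If $\nu\ge1$, the Bernoulli representation
gives $\E(\lambda-J)^4\le3v^2+v\le5v^2$. If $\nu<1$, we use
$L^4\le(L)_4+6(L)_3+8(L)_2$, valid for $L\ge2$, to get
$\E[(\lambda-J)^4;J<s]\le15\nu^2\le60v^2$. In both cases the Cauchy--Schwarz
inequality yields
\[
(\varepsilon+1)\,\E[\lambda-J;J<s]\le\E[(\lambda-J)^2;J<s]\le8v\sqrt B.
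\]
By~\eqref{eq:basic}, $n(\lambda-j)\pi_j=u_j-u_{j-1}$, where
$u_j=(t-j)(r-j)\pi_j$. Summing over $j<s$,
\[
\E[\lambda-J;J<s]=\frac{u_{s-1}}n=\frac{(t-s+1)\nu\beta}{n}
\ge\frac{t\nu\beta}{2n}=\frac{v\beta}2.
\]
The last two displays prove the third claim.
\end{proof}

The next lemma is the telescoping step, which can be viewed as a finite
population analogue of Wald's identity. Its first bound is an equality for the
weights $0$ and $1$. This is what allows an exact conclusion.

\begin{lemma}
\label{lem:wald}
Assume~\eqref{eq:standing}. Let real weights $y_i$ have mean $1$ on a set $V_1$
of $t$ nodes and mean $0$ on its complement $V_0$. Suppose that every weight in
$V_1$ is at least every weight in $V_0$. With $J=|A\cap V_1|$ and $Y=s-y(A)$, put
\[
a_j=\Prob(Y>0\mid J=j),\qquad M_j=\E[Y_+\mid J=j].
\]
Then
\[
\Prob(Y>0)\ge B+a_m(\Pi-B)-12\beta\Pi\bigl(M_m+(m-s)a_m\bigr)
\quad\text{and}\quad\Prob(Y>0)\ge a_m\Pi.
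\]
\end{lemma}

\begin{proof}
Put $w=\min\{r,t\}$ and $W=\max\{r,t\}$. Fix $j$ with $j_0\le j\le m-1$, so that
$j\le w-2$, and condition on $J=j$. The variables $Z_0=y(A\cap V_0)$ and
$Z_1=y(A\cap V_1)-j$ are independent with mean zero, and $Y=s-j-Z_0-Z_1$.

Replace a uniform node of $A\cap V_0$ by a uniform node of $V_1\setminus A$. The
new set has the law of $A$ given $J=j+1$. Its weight has not decreased, so
$a_{j+1}\le a_j$. This proves the second bound. Given $A$, the mean increase in
weight is $1-Z_1/(t-j)-Z_0/(r-j)$. Hence
\[
M_j-M_{j+1}\le a_j+\frac{\E[-Z_1;Y>0]}{t-j}+\frac{\E[-Z_0;Y>0]}{r-j}.
\]
Both numerators are non-negative: once one of $Z_0,Z_1$ is fixed, $\{Y>0\}$ is a
lower tail event for the other. Their sum is $M_j+(j-s)a_j$. We may therefore
replace both denominators by $w-j$, which gives
$M_j-M_{j+1}\le(M_j+(w-s)a_j)/(w-j)$. Equivalently,
\[
\frac{M_j}{w-j}-\frac{M_{j+1}}{w-j-1}\le\omega_ja_j,\qquad\text{where}\quad
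\omega_j=\frac{w-s}{(w-j)(w-j-1)}>0.
\]
This relation becomes an equality if each $M_j$ is replaced by $(s-j)_+$ and
$a_j$ by $\I(j<s)$. Put $N_j=(M_j-(s-j)_+)/(w-j)$, which is non-negative by
Jensen's inequality. Subtracting, we find
$N_j-N_{j+1}\le\omega_j(a_j-\I(j<s))$. Summing over $j_0\le j\le m-1$,
\begin{equation}
\label{eq:telescope}
\sum_{j=j_0}^{s-1}\omega_j(1-a_j)\le\sum_{j=s}^{m-1}\omega_ja_j+\frac{M_m}{w-m}.
\end{equation}

We now pass from the weights $\omega_j$ to the probabilities $\pi_j$. Let
$g_j=\pi_j/\omega_j$. For $j_0<j\le m-1$, \eqref{eq:basic} gives
\[
\frac{g_j}{g_{j-1}}=\frac{(w-1-j)(W+1-j)}{j(n-w-W+j)}.
\]
The numerator minus the denominator is $(w-1)(W+1)-jn\ge n(\lambda-1-j)\ge0$. So
$g_j$ is non-decreasing on $j_0\le j\le m-1$. Write
$g=g_{s-1}=(w-s+1)\pi_{s-1}$. By~\eqref{eq:telescope},
\begin{align*}
\Prob(Y>0)-B&\ge\sum_{j=s}^m\pi_ja_j-\sum_{j=j_0}^{s-1}\pi_j(1-a_j)\\
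&\ge\sum_{j=s}^{m-1}(\pi_j-g\omega_j)a_j+\pi_ma_m-\frac{gM_m}{w-m}\\
&\ge a_m(\Pi-B)-\frac g{w-m}\bigl(M_m+(m-s)a_m\bigr).
\end{align*}
The last step uses $\pi_j\ge g\omega_j$ and $a_j\ge a_m$ for $s\le j<m$, together
with $\sum_{j=s}^{m-1}\omega_j=(m-s)/(w-m)$.

Finally, $\frac{w-s+1}{w-m}\le2\,\frac{r-s+1}{r-m}$. This is clear if $w=r$, and
if $w=t$ the left side is at most $2$. By~\eqref{eq:basic} and
Lemma~\ref{lem:hyp}, $g/(w-m)\le2\beta\nu/(r-m)\le12\beta\Pi$.
\end{proof}

We now apply these bounds to an allocation. This is where the indivisibility of
the symbols enters.

\begin{lemma}
\label{lem:compare}
Assume~\eqref{eq:standing}. Let $x$ be an allocation, and put $U=P(x)$ and
$D=c-\min_ix_i$. If $U<B$ and $U\le10^{-11}$, then
\[
B\le\Theta U,\qquad\text{where}\quad\Theta=125000\,\bigl(16\sqrt B+\beta D\bigr).
\]
\end{lemma}

\begin{proof}
Let $V_1$ consist of $t$ nodes with the largest loads, and let $V_0$ be the rest.
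The mean load on $V_1$ is at least $q+1$. Indeed, either all its loads are at
least $q+1$, or all loads in $V_0$ are at most $q$. In the second case
$x(V_1)\ge T-q(n-t)=(q+1)t$.

Since $q+1=c+1-t/n$, we can write this mean as $c+\rho(1-t/n)$ with $\rho\ge1$.
Define
\[
y_i=\frac tn+\frac{x_i-c}{\rho}.
\]
These weights satisfy the hypotheses of Lemma~\ref{lem:wald}, and $y_i\ge-D$ for
all $i$. If $y(A)<s=\lambda-\varepsilon$, then $x(A)<rc-\rho\varepsilon\le F$.
Thus $U\ge\Prob(Y>0)\ge a_m\Pi$. By Lemma~\ref{lem:hyp},
\[
a_m\le U/\Pi\le12U/\sqrt B\le12\sqrt U<10^{-4}.
\]

Given $J=m$, the set $A$ has $m\le t/2$ nodes in $V_1$. It has
$\lceil\nu\rceil\le\lceil(n-t)/2\rceil\le2(n-t)/3$ nodes in $V_0$, because
$n-t\ge2$. So Lemma~\ref{lem:deficit} applies with $b=m-s\in[0,\varepsilon]$ and
with $D+1$ in place of $D$. It gives
\[
M_m+(m-s)a_m\le10001\,a_m(D+1+\varepsilon).
\]
Substituting in Lemma~\ref{lem:wald} and using Lemma~\ref{lem:hyp}, we obtain
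\[
B-U\le a_m\Pi\Bigl(12\sqrt B+120012\,\bigl(\beta D+16\sqrt B\bigr)-1\Bigr)
\le a_m\Pi\,(\Theta-1).
\]
The left side is positive, so $\Theta>1$. As $a_m\Pi\le U$, we conclude that
$B-U\le(\Theta-1)U$.
\end{proof}

The last lemma removes the dependence on $D$ and makes no assumption on the
budget. It says that a reliable allocation can beat the even one only by having
a node whose readers almost always fail. The coupling in its proof is the one
used in~\cite[Section~3]{FC}.

\begin{lemma}
\label{lem:live}
Let $n\ge2r$, let $x$ be an allocation with $U=P(x)$, and let $i$ be a node of
least load. Put $\delta=\Prob(x(A)\ge F\mid i\in A)$. If $\delta>0$ and
$\delta\ge2\cdot10^7\sqrt U$, then $U\ge B$.
\end{lemma}

\begin{proof}
The hypothesis implies $U\le10^{-11}$ and $10^4U\le\delta/4$. Put $D=c-x_i$ and
$Z(A)=x(A)-rc$.

Take $A$ uniform among the $r$-subsets containing $i$, and replace $i$ by a
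uniform node outside $A$. The result $A'$ is uniform among the $r$-subsets
avoiding $i$, and
\[
\E[Z(A')\mid A]=D+\Bigl(1-\frac1{n-r}\Bigr)Z(A).
\]
This is at least $D-\varepsilon_+$ whenever $x(A)\ge F$. At least half of all
$r$-subsets avoid $i$, so a uniform $r$-subset satisfies
$\E Z_+\ge\frac\delta2(D-\varepsilon_+)$. On the other hand,
Lemma~\ref{lem:deficit} with one group and $b=\varepsilon$ gives
\[
\E Z_+=\E(-Z)_+\le\varepsilon_++10^4U(D+\varepsilon_+)
\le\varepsilon_++\tfrac\delta4(D+\varepsilon_+).
\]
Together these yield $\delta D\le7\varepsilon_+$.

If $\varepsilon\le0$, then $D=0$, so $x$ is even and $U=B$. Suppose that
$\varepsilon>0$ and $U<B$. Then~\eqref{eq:standing} holds, and
Lemma~\ref{lem:hyp} gives $\beta D\le112\sqrt B/\delta$. By
Lemma~\ref{lem:compare}, $B\le1.6\cdot10^7\,U\sqrt B/\delta\le\sqrt{UB}$. This
contradicts $U<B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
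The upper bound comes from the allocations that define $Q$. For the lower bound,
let $x_1\ge\cdots\ge x_n$ be optimal. We claim that
\begin{equation}
\label{eq:claim}
P^*\ge(1-\delta)Q\qquad\text{whenever}\quad2\cdot10^7\sqrt{P^*}<\delta<\tfrac12.
\end{equation}
Fix such a $\delta$, and note that $P^*<10^{-15}$. Let $\delta_k$ be the fraction
of successful sets among the $r$-subsets whose largest index is $k$. If
$\delta_k<\delta$ for all $k\ge2r$, then
\[
P^*\ge\frac12\Bigl(1-\binom{2r}r\binom nr^{-1}\Bigr)
\ge\frac12\Bigl(1-\Bigl(\frac23\Bigr)^r\Bigr)\ge\frac16,
\]
which is impossible. So there is a largest $k\ge2r$ with $\delta_k\ge\delta$.

Let $U_k$ be the failure probability in the network formed by the first $k$
nodes. Then $P^*$ is a weighted average of $U_k$ and the numbers
$1-\delta_l>1/2$ for $l>k$. Hence $U_k\le P^*$. We can apply
Lemma~\ref{lem:live} to this network and its node $k$, and we get
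\[
U_k\ge B(k,x_1+\cdots+x_k)\ge B(k,T).
\]
With $\tau=\binom kr/\binom nr$, it follows that
\[
P^*\ge\tau B(k,T)+(1-\tau)(1-\delta)\ge(1-\delta)Q.
\]
This proves~\eqref{eq:claim}. If $4\cdot10^7\sqrt Q\ge1$, the asserted lower bound
is trivial. Otherwise, let $\delta$ decrease to $2\cdot10^7\sqrt{P^*}$
in~\eqref{eq:claim} and use $P^*\le Q$.
\end{proof}

\section{Optimal Even Allocations}
\label{sec:even}

The same lemmas give the exact results.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that some allocation has $U=P(x)<B$. In case~(a), \eqref{eq:standing}
holds and $D\le c$. So Lemma~\ref{lem:compare} gives $B\le\Theta U$ with
$\Theta\le125000\,(16\cdot10^{-8}+10^{-6})<1$, a contradiction. In case~(b), a
node of least load is read with probability $r/n$, so $1-\delta\le Un/r\le1/2$ in
the notation of Lemma~\ref{lem:live}. Since $2\cdot10^7\sqrt U\le1/5$, that lemma
gives $U\ge B$, again a contradiction.
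\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
We may assume that $B>0$. Then~\eqref{eq:standing} holds and $c<q+1$. By
Lemma~\ref{lem:hyp}, $c\beta\le16(q+1)\sqrt B$. In view of
Theorem~\ref{thm:exact}(a), it suffices to show that $B\le10^{-16}(q+1)^{-2}$. The
Chernoff--Hoeffding bounds~\cite{Hoeffding} for a sum of $r$ independent
Bernoulli variables give
\[
B\le\Prob(J\le\lambda-\varepsilon)
\le\min\bigl\{e^{-2\varepsilon^2/r},\,e^{-\varepsilon^2/(2\lambda)}\bigr\}.
\]
Under the second condition in~\eqref{eq:budget}, the first of these is at most
$e^{-38}(q+1)^{-2}$, which is enough.

Now assume the first condition. If $F>r$, then
$r(19+\ln\lceil F/r\rceil)\le20F\le\varepsilon^2$, so the second condition holds.
If $F\le r$, then $q=0$ and $\lambda=rc$. In that case
$\varepsilon/\sqrt\lambda\ge\sqrt\lambda-\sqrt F\ge9$, and $B\le e^{-40}$.
\end{proof}

\subsection{Allocation under Sampling with Replacement}

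We return to the approximate problem of~\cite{SRFS}. Let $B_\infty(u)$ equal $1$
for $u\le q$ and $0$ for $u\ge q+1$. For $q<u<q+1$, put
\[
B_\infty(u)=\sum_{j=0}^{s-1}\binom rj(u-q)^j(q+1-u)^{r-j}.
\]
This is the value of $\varphi$ at the \emph{even law} of mean $u$, which is
supported on $\lfloor u\rfloor$ and $\lceil u\rceil$. The problem is trivial for
$c>q+1$.

\begin{corollary}
\label{cor:phi}
Let $0<c\le q+1$, and let $\alpha$ range over all probability vectors on
$\{0,\ldots,F\}$ with mean $c$. Put
\[
Q_\infty=\min_{c\le u\le q+1}\bigl\{1-(c/u)^r\bigl(1-B_\infty(u)\bigr)\bigr\}.
\]
Then
$Q_\infty-4\cdot10^7Q_\infty^{3/2}\le\inf_\alpha\varphi(\alpha)\le Q_\infty$.
If~\eqref{eq:budget} holds, then $\inf_\alpha\varphi(\alpha)=B_\infty(c)$.
\end{corollary}

\begin{proof}
For the upper bounds, give weight $c/u$ to the even law of mean $u$ and put the
remaining mass at $0$.

For the lower bounds, fix $r$, $F$ and $\alpha$, and let $n\to\infty$. Choose
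allocations with budgets $T_n\ge cn$, $T_n/n\to c$, whose load distributions tend
to $\alpha$. A sample drawn with replacement repeats a node with probability at
most $r^2/n$. So the failure probabilities of these allocations tend to
$\varphi(\alpha)$. For the same reason, the $k$th term of~\eqref{eq:Q} is within
$r^2/n$ of $1-(k/n)^r(1-B_\infty(T_n/k))$. Since $B_\infty$ is continuous and
vanishes beyond $q+1$, we have $Q\to Q_\infty$ and $B\to B_\infty(c)$. Now apply
Theorem~\ref{thm:main} and Corollary~\ref{cor:budget}.
\end{proof}

\section{Examples and Conclusion}
\label{sec:conclusion}

Three examples explain the form of the results.

First, a relative error bound cannot keep $\inf\varphi$ as its main term when
$r\gg\sqrt n$. For $F=1$ and $T=n/2\ge r$, we have $\inf\varphi=2^{-r}$, whereas
\[
P^*=\binom{n/2}r\Big/\binom nr\le2^{-r}e^{-r(r-1)/(2n)}.
\]
The two problems have the same minimizer, but the ratio of their values tends to
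zero.

Second, a margin of order $\sqrt F$ is needed in the first condition
of~\eqref{eq:budget}. Let $rc$ approach $F+0.3\sqrt F$, with $n$ and then $r$
tending to infinity. The failure probability of the even allocation tends to the
probability that a Poisson variable of this mean is less than $F$. For large $F$,
this is about $0.382$ by the central limit theorem. Storing $\lfloor T/F\rfloor$
complete copies gives $e^{-1-0.3/\sqrt F}<0.368$, which is better.

Third, empty nodes are needed in Theorem~\ref{thm:main}, and a small value of $B$
alone does not make the even allocation optimal. If $q\ge n>r$ and $T\ge qn$,
then $B(n-1,T)=0$, and so $P^*\le r/n$. The even allocation is then suboptimal as
soon as $B>r/n$. In this sense condition~(b) of Theorem~\ref{thm:exact} is sharp
up to a factor of two.

In summary, when $r\le n/3$ and the failure probability is small, a nearly
optimal allocation is found by choosing one parameter, the number of nodes in
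use. For $r\le n/2$ and the budgets in~\eqref{eq:budget}, spreading evenly over
the whole network is exactly optimal. We have not determined whether some choice
of that parameter is exactly optimal in every sufficiently reliable network. The
location of the transition from replication to even spreading also remains open
for general $F$.

\end{document}
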